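# Dimension-Free Gauss Inequalities for Distributionally Robust Chance Constraints Using Moment, Unimodality, and Independence Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— **As a power grid acquires more uncertain sources, unimodality becomes harder to exploit. Sums of unimodal errors need not be unimodal, and the gain from standard multivariate unimodality fades with the dimension. We show that independence restores Gauss's factor 4/9 at small violation probabilities, for any number of sources. First, every sum $S$ of independent unimodal variables satisfies the Vysochanskii–Petunin inequality $\mathbb P\{|S-\mathbb ES|\ge t\sigma\}\le 4/(9t^2)$ for $t\ge\sqrt8$. This includes the three-sigma rule and needs no symmetry or knowledge of the modes. Second, we consider all linear mixtures of independent unimodal sources with a given mean and a given positive definite covariance. Their worst-case probability of leaving a convex set is $\frac49\chi+O(\chi^2)$, where $\chi$ is the Chebyshev bound and the constants are explicit and dimension-free. For half-spaces and slabs with $\chi\le1/8$, it is exactly $\frac49\chi$. This gives exact conic reformulations of individual and two-sided chance constraints at levels up to $1/18$, and a safe reformulation of joint constraints at every level. Examples show that neither independence nor the second-order term can be dropped.**

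## I. INTRODUCTION

Distributionally robust optimal power flow enforces operating limits with high probability for all distributions of the forecast errors in an ambiguity set. If only the mean and covariance are known, the worst-case violation probability is the generalized Chebyshev bound [5], [6]. This bound comes from discrete distributions, which makes it conservative. Li, Jiang, and Mathieu [1] therefore added $\alpha$-unimodality to the ambiguity set, and later derived exact reformulations of individual constraints [2].

For a single variable, the value of unimodality is well understood. The inequalities of Gauss and of Vysochanskii and Petunin [7], [8] improve Chebyshev's bound by the factor $4/9$. Sharp one-sided and asymmetric versions appear in [9], [10], and recent refinements in [11]. For $\alpha$-unimodal vectors [12], the corresponding factor about the mode is $(2/(\alpha+2))^{2/\alpha}$ [13], [14]. A vector of $n$ independent unimodal errors is $n$-unimodal and in general no better. Its factor is thus $0.70$ for $n=10$ and $0.92$ for $n=100$, and it tends to one.

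Applications nevertheless use the one-dimensional gain. Refs. [1] and [3] take $\alpha=1$ on the grounds that each error is unimodal, and the case study in [1] also takes the errors to be independent. Ref. [4] assumes that line flows are unimodal. None of these properties follows from unimodality of the individual errors, even under independence. A sum of independent unimodal variables is known to be unimodal in special cases, such as when all terms are symmetric or all but one are log-concave [15]. Ref. [16] studies the difference of two independent unimodal variables. We know of no earlier bound with the constant $4/9$ for sums that are not themselves unimodal.

In this paper, we show that the gain survives summation although unimodality does not. Let $X_1,\dots,X_n$ be independent and unimodal. For $W=w_0+\sum_i X_iu_i$ with fixed vectors $w_0,u_i\in\mathbb R^k$, and $e=\mathbb E\|W\|^2$, we prove

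$$\mathbb P\{\|W\|\ge1\}\le\begin{cases}\frac49e&\text{if }k=1\text{ and }e\le\frac18,\\[2pt] \frac49e+3e^2&\text{for all }k\text{ and }e.\end{cases}$$

Both bounds hold for every $n$. The constant $4/9$ is optimal, and a second-order term is necessary once $k\ge2$. The second bound covers joint constraints, which [1] raised as future work in their Conditional Value-at-Risk (CVaR) form. We work with the chance constraints directly rather than through CVaR.

Sections II and III describe the constraints and the ambiguity set. Section IV proves the two inequalities, and Section V derives the reformulations. Section VI gives examples, and Section VII lists what remains open.

## II. CHANCE-CONSTRAINED OPTIMAL POWER FLOW

Let $x$ collect the generation, reserve, and participation decisions, and let $\xi\in\mathbb R^k$ collect the forecast errors. In the model of [1], every line, generator, and reserve limit has the form

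$$y_0(x)+y(x)^T\xi\le0,\tag{1}$$

with $y_0$ and $y$ affine. Let $K(x)$ be the set of errors that satisfy a chosen group of limits. It is a half-space for one limit, a slab for the two limits of one line, and a polyhedron for a joint constraint. The chance constraint is $\mathbb P\{\xi\notin K(x)\}\le\epsilon$.

## III. DISTRIBUTIONALLY ROBUST CHANCE CONSTRAINTS

### A. Unimodality

All random variables below have finite variance, and $x^+=\max(x,0)$.

*Definition 3.1: Unimodality.* A real random variable is unimodal if its distribution function is convex to the left of some point, the mode, and concave to the right. An atom at the mode is allowed, so constants are unimodal.

*Lemma 3.1:* A unimodal $X$ has the law of $M+DU$, where $U$ is uniform on $[-1,1]$ and independent of $(M,D)$, $D\ge0$, and the possible intervals $[M-D,M+D]$ are nested. Moreover, $X$ is a limit, in law and in second moment, of such variables with finitely many intervals, all nondegenerate.

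*Proof:* Write the density part of the law as $f=\int_0^\infty\mathbf 1\{f>t\}\,dt$. The closures of the nonempty level sets are nested intervals containing the mode. The atom corresponds to $D=0$. For the approximation, spread the atom over a short interval around the mode, approximate the density from below by unimodal step functions, and normalize. ■

### B. Ambiguity Sets

Fix $\mu\in\mathbb R^k$ and $\Sigma\succ0$. Let $\mathcal P$ be the set of all distributions with mean $\mu$ and covariance $\Sigma$.

*Definition 3.2: Independent unimodal sources.* The set $\mathcal P^{\rm ind}\subset\mathcal P$ consists of the laws of vectors $\xi=\xi_0+H\zeta$, where $\zeta$ has finitely many independent unimodal components. The vector $\xi_0$, the matrix $H$, and the number of sources are arbitrary.

This set contains models with independent wind farms, and also correlated models driven by independent factors. Unlike the sets in [1], [2], it does not prescribe a mode. For a Borel set $K$, define

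$$\chi(K)=\sup_{\mathbb P\in\mathcal P}\mathbb P\{\xi\notin K\},\qquad \pi(K)=\sup_{\mathbb P\in\mathcal P^{\rm ind}}\mathbb P\{\xi\notin K\}.$$

The constraint that we study is $\pi(K(x))\le\epsilon$. Our upper bounds on $\pi$ remain valid when $H$ is known. Our exactness statements concern the full set $\mathcal P^{\rm ind}$.

## IV. PROBABILITY BOUNDS

### A. Sums

Let $W=\sum_{i=1}^nX_i$, where the $X_i=M_i+D_iU_i$ are independent and represented as in Lemma 3.1. Put

$$M=\sum_iM_i,\qquad V=\sum_iD_i^2,\qquad A=M^2-V.$$

Given the intervals, $W=M+Y$ with $Y=\sum_iD_iU_i$. Let $p$ be the conditional probability that $|W|\ge1$, and let

$$c=M^2+\tfrac13V-\tfrac94p.$$

Then $\mathbb Ec=\mathbb EW^2-\frac94\mathbb P\{|W|\ge1\}$, so our goal is $\mathbb Ec\ge0$.

We will see that $c<0$ only if $A>0$, and we control this event by comparing two independent draws of the intervals. Primes denote the second draw. Exchanging coordinates between draws is the classical symmetrization device, used for self-normalized sums in [18].

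*Lemma 4.1:* For every bounded measurable $\Omega\ge0$,

$$\mathbb E\big[\Omega(V+V')\,((A+A')^+)^2\big]\le4\,\mathbb E\big[\Omega(V+V')\,M^2M'^2\big].$$

*Proof:* Let $s=M+M'$, $d=M-M'$, and $Q=V+V'$. We claim that

$$4M^2M'^2-((A+A')^+)^2\ge(s^2-Q)^+(Q-d^2).\tag{2}$$

If $s^2\ge Q$, this follows from the identity $(s^2-Q)(Q-d^2)=4M^2M'^2-(A+A')^2$. If $s^2<Q$, then $A+A'<2|MM'|$, so the left side is nonnegative.

Exchanging the two draws of any subset of the coordinates preserves the joint law, as well as $s$ and $Q$. Because the intervals are nested, the average of $d^2$ over the $2^n$ exchanges is

$$\sum_i(M_i-M_i')^2\le\sum_i(D_i-D_i')^2\le Q.$$

Multiply (2) by $\Omega(Q)$, average over the exchanges, and take expectations. ■

*Lemma 4.2:* (Adapted from [15], [17]) For fixed $D_1,\dots,D_n$:

1. $Y$ has the law of $RU$, where $U$ is uniform on $[-1,1]$, $R\ge0$ is independent of $U$, $\mathbb ER^2=V$, and $\mathbb ER^4\le\frac53V^2$.
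2. For $t>0$, $\mathbb P\{Y\ge t\}\le\min\{2V/(27t^2),\ 128V^2/(1875t^4)\}$.
3. If $V>0$, the density of $Y$ is at most $1/\sqrt{2V}$.

*Proof:* The variable $Y$ is symmetric and unimodal, so it is a mixture of centered uniform laws [15]. The moment statements follow from $\mathbb EY^2=V/3$ and $\mathbb EY^4\le V^2/3$. For Part 2, use $\mathbb P\{Y\ge t\}=\frac12\mathbb E(1-t/R)^+$ and $(1-t/R)^+\le\min\{\frac4{27}(R/t)^2,\frac{256}{3125}(R/t)^4\}$. Part 3 restates Ball's theorem that hyperplane sections of the unit cube have volume at most $\sqrt2$ [17]. ■

We now write $c$ as at least a gain $G$ minus a loss $L$. Define

$$\omega=(1-\tfrac83V)^+,\qquad B=(V-M^2)^+\,\mathbf 1\{V\le\tfrac38\},\qquad G=\omega M^2+\tfrac16B,\qquad L=(G-c)^+.$$

*Lemma 4.3:* If $L>0$, then $A>0$ and one of the following holds:

(a) $V\le\frac38$ and $L\le8A^2\big/\big(\frac4{1+\omega}+\frac9{16M^2}\big)$;

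(b) $\frac38<V<\frac9{16}<M^2$ and $L\le\min\{\frac29A^2,\frac18\}$.

*Proof:* By symmetry, let $M\ge0$. We begin with two bounds on $p$.

For $M<1$, put $u=1-M$ and write $p=\mathbb Ep_R$, with $R$ as in Lemma 4.2. If $R>1+M$, then

$$\tfrac94p_R=\tfrac94(1-1/R)\le\tfrac13R^2.\tag{3}$$

If $R\le1+M$, then $p_R=\frac12(1-u/R)^+$. For any $\rho\ge\frac32u$, the inequality $2/R+R^2/\rho^3\ge3/\rho$ gives

$$\tfrac94p_R\le\Big(\frac98-\frac{27u}{16\rho}\Big)+\frac{9u}{16\rho^3}R^2,\tag{4}$$

where the bracket is nonnegative. Combining (3) and (4),

$$\tfrac94p\le\frac98-\frac{27u}{16\rho}+\max\Big\{\frac{9u}{16\rho^3},\frac13\Big\}V.\tag{5}$$

For $M=1+v\ge1$ and $V>0$, we have $p\le\mathbb P\{Y\ge-v\}+\mathbb P\{Y\le-2\}$. Lemma 4.2 then gives

$$\tfrac94p\le\frac98+\frac{9v}{4\sqrt{2V}}+\frac V{24}.\tag{6}$$

If $V\le\frac38$ and $M>\frac23$, then $A>0$ and $B=0$, and the coefficient of $A^2$ in (a) exceeds $\frac32$. In this region,

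$$\tfrac32A^2-(G-c)=\tfrac32M^4+\tfrac32V^2+\tfrac13(1-M^2)V-\tfrac94p.\tag{7}$$

We distinguish six cases.

1) *$V\le\frac38$ and $M\le\frac23$.* We show that

$$\tfrac94p\le Vh(M^2),\qquad h(z)=\min\{\tfrac16+\tfrac{28}9z,\ \tfrac13+\tfrac83z\}.$$

This implies $L=0$. Indeed, $c-G=\frac13V+\frac83M^2V-\frac16B-\frac94p$. If $B=0$, use the second term of $h$. If $B>0$, use the first term and $\frac49M^2V\le\frac16M^2$.

For $M\le\frac12$, the fourth-moment bound in Lemma 4.2 gives $\frac94p\le\frac{36}{625}V[(1-M)^{-4}+(1+M)^{-4}]$. For $\frac12\le M\le\frac23$, (5) with $\rho=\frac32u$ gives $\frac94p\le V/(6u^2)$. On its range, each coefficient of $V$ is convex in $M^2$, while $h$ is concave. It therefore suffices to check the endpoints. The first coefficient is $0.1152<\frac16$ at $M=0$, and is below $0.934<\frac{17}{18}$ at $M=\frac12$. The second is $\frac23<\frac{17}{18}$ at $M=\frac12$, and $\frac32<\frac{41}{27}$ at $M=\frac23$.

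2) *$V\le\frac38$ and $\frac23<M<1$.* Use (5) with $\rho=\frac12$, together with $\frac13(1-M^2)\ge\frac12u$. Minimizing over $V$ shows that (7) is at least

$$\tfrac32(1-u)^4-\tfrac98+\tfrac{27}8u-\max\{\tfrac83u^2,\tfrac1{54}\}.$$

For $u\le\frac1{12}$, this is at least $\frac38-\frac{21}8u-\frac1{54}>0$. On $[\frac1{12},\frac13]$ it is convex, and at $u=\frac13$ it vanishes with negative derivative. Hence it is nonnegative and $L\le\frac32A^2$.

3) *$V\le\frac38$ and $M\ge1$.* If $V\le\frac18$, then $G-c\le\frac94-3V\le\frac52(1-V)^2\le\frac52A^2$. Here $\omega\ge\frac23$, so the coefficient in (a) exceeds $\frac52$.

If $V>\frac18$, then (6) gives $\frac94p\le\frac98+\frac92v+\frac1{64}$. The other terms of (7) sum to at least $\frac32+\frac{23}8(M^2-1)\ge\frac32+\frac{23}4v$. Hence $L\le\frac32A^2$.

4) *$V>\frac38$ and $M\le\frac34$.* From here on, $G=0$. Let $\phi(R)=M^2+\frac13R^2-\frac98(1-u/R)$. The identity

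$$6R\,\phi(R)=(M+R-\tfrac32)^2(M+R+3)+(R-M)^3$$

shows that $\phi(R)\ge0$ for $R\ge M$. For $0<R\le M$, we have $\phi'(R)=\frac23R-9u/(8R^2)\le0$, so again $\phi(R)\ge0$. Together with (3), this gives $c\ge0$.

5) *$V>\frac38$ and $M=\frac34+\delta$ with $0<\delta<\frac14$.* We claim that, for every $R$,

$$M^2+\tfrac13R^2-\tfrac94p_R\ge\delta^2(1-R^2)+\tfrac43\delta(R^2-\tfrac9{16}).$$

For $R\le1+M$, this follows from (4) with $\rho=\frac34$. For $R>1+M$, put $\theta=(1-\delta)(1-3\delta)$. The difference of the two sides is

$$\frac9{4R}+\frac{\theta R^2}3-\frac94\Big(\frac34-\delta\Big)\ge\frac94\Big(\theta^{1/3}-\frac34+\delta\Big)\ge0.$$

The first step is the arithmetic–geometric mean inequality. The second uses $1-3\delta\ge(\frac34-\delta)^2$. Averaging over $R$ gives

$$c\ge\tfrac7{16}\delta^2+\delta(\tfrac43-\delta)(V-\tfrac9{16}).$$

Thus $L=0$ if $V\ge\frac9{16}$. Otherwise $L\le\frac43\delta(\frac9{16}-V)\le\frac1{16}$. Since $A\ge\frac32\delta+(\frac9{16}-V)$, we also have $A^2\ge6\delta(\frac9{16}-V)$, which proves (b).

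6) *$V>\frac38$ and $M\ge1$.* By (6),

$$-c\le\frac18-\frac{7V}{24}+\Big(\frac9{4\sqrt{2V}}-2\Big)v-v^2.$$

If $V\ge\frac9{16}$, this is at most $-\frac5{128}+\frac18v-v^2<0$. Otherwise it is at most $\frac1{64}+\frac35v-v^2$. The last expression is below both $\frac18$ and $\frac1{24}+\frac7{18}v$. Since $A\ge\frac7{16}+2v$, we have $\frac29A^2\ge\frac1{24}+\frac7{18}v$, which proves (b). ■

*Theorem 4.1:* Let $W$ be a finite sum of independent unimodal real random variables. If $\mathbb EW^2\le\frac18$, then

$$\mathbb P\{|W|\ge1\}\le\tfrac49\,\mathbb EW^2.$$

*Proof:* Let $\Omega=(2-\frac83(V+V'))^+$, so that $\Omega\le\omega+\omega'$. We first show that, whenever $L\omega'>0$,

$$\tfrac18L\omega'\le\tfrac16M^2B'+(\omega'-\Omega)^+M^2M'^2+\tfrac14\Omega\,((A-B')^+)^2.\tag{8}$$

Since $\omega'>0$, we have $V'<\frac38$ and $B'\omega'\le V'(1-\frac83V')\le\frac3{32}$. Therefore

$$\tfrac16M^2B'\ge\tfrac{16}9M^2B'^2\omega'.$$

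We also use the Cauchy–Schwarz inequality in the form $aB'^2+b((A-B')^+)^2\ge A^2/(a^{-1}+b^{-1})$ for $a,b>0$. There are three cases.

1) *Alternative (a) holds.* Then $\Omega=\omega+\omega'\ge(1+\omega)\omega'$. The right side of (8) is at least $\omega'A^2/(\frac9{16M^2}+\frac4{1+\omega})\ge\frac18L\omega'$.

2) *Alternative (b) holds and $\Omega\ge\omega'/7$.* Since $\frac{16}9M^2\ge1$, the right side is at least $\omega'A^2/29$. The left side is at most $\omega'A^2/36$.

3) *Alternative (b) holds and $\Omega<\omega'/7$.* Since $V<\frac9{16}$, we have $\Omega\ge\omega'-\frac12$. Hence $\omega'<\frac7{12}$ and $V'>\frac5{32}$. The first two terms on the right of (8) sum to at least

$$\tfrac27\omega'M^2(B'+M'^2)\ge\tfrac27\omega'\cdot\tfrac9{16}\cdot\tfrac5{32}>\tfrac1{64}\omega'\ge\tfrac18L\omega'.$$

This proves (8). Next we claim that, for all pairs of draws,

$$\tfrac18(L\omega'+L'\omega)\le\tfrac16(M^2B'+M'^2B)+(\omega+\omega'-\Omega)M^2M'^2+\tfrac14\Omega\,((A+A')^+)^2.\tag{9}$$

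Every term on the right is nonnegative. If only $L\omega'$ is positive, (9) follows from (8) and $A+A'\ge A-B'$. The case where only $L'\omega$ is positive is symmetric. If both are positive, then $A,A'>0$, $B=B'=0$, and $\Omega=\omega+\omega'$. We then add (8) to its symmetric version and use $A^2+A'^2\le(A+A')^2$.

The right side of (9) equals $M^2G'+M'^2G+\Omega[\frac14((A+A')^+)^2-M^2M'^2]$. Taking expectations and applying Lemma 4.1 gives

$$\tfrac18\,\mathbb EL\,\mathbb E\omega\le\mathbb EM^2\,\mathbb EG.$$

The hypothesis $\mathbb EW^2=\mathbb EM^2+\frac13\mathbb EV\le\frac18$ implies

$$\tfrac18\mathbb E\omega\ge\tfrac18-\tfrac13\mathbb EV\ge\mathbb EM^2.$$

If $\mathbb EM^2>0$, it follows that $\mathbb EL\le\mathbb EG$. If $\mathbb EM^2=0$, then $L=0$ almost surely by Lemma 4.3. In both cases $\mathbb Ec\ge\mathbb EG-\mathbb EL\ge0$. ■

If $S$ is such a sum with variance $\sigma^2>0$, taking $W=(S-\mathbb ES)/(t\sigma)$ gives $\mathbb P\{|S-\mathbb ES|\ge t\sigma\}\le4/(9t^2)$ for $t\ge\sqrt8$. In particular, the three-sigma bound $4/81$ holds for $S$.

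### B. Vectors

*Lemma 4.4:* Let $y,u\in\mathbb R^k$, and let $T$ be uniform on an interval containing $0$. Then

$$\mathbb P\{\|y+Tu\|\ge1\}\le\tfrac49\,\mathbb E\|y+Tu\|^2+\tfrac59\|y\|^2.$$

*Proof:* By splitting the interval at $0$ and rescaling $u$, we may take $T$ uniform on $[0,1]$. Let $p$ denote the probability. If $\|y\|\ge1$, combine $p\le\mathbb E\|y+Tu\|^2$ with $p\le\|y\|^2$.

Now let $\|y\|<1$ and $p>0$. The segment leaves the unit ball at $T=1/\tau$ for some $\tau>1$, and $p=1-1/\tau$. Project onto the unit vector $y+u/\tau$. The projection of $y+Tu$ is $1-\theta+\theta\tau T$ for some $\theta>0$. The right side is therefore at least

$$1-2(1-\tfrac29\tau)\theta+q\theta^2,\qquad q=1-\tfrac49\tau+\tfrac4{27}\tau^2>0.$$

If $\tau\ge\frac92$, this is at least one. Otherwise it is at least $1-(1-\frac29\tau)^2/q$, which is at least $p$ because

$$q-\tau(1-\tfrac29\tau)^2=\tfrac1{81}(2\tau-3)^2(9-\tau)\ge0.\qquad■$$

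The next proof varies one marginal of a worst-case product law at a time, an approach that goes back to Hoeffding [19].

*Theorem 4.2:* Let $W=w_0+\sum_{i=1}^nX_iu_i$, where $w_0,u_i\in\mathbb R^k$ are fixed and the $X_i$ are independent and unimodal. Then

$$\mathbb P\{\|W\|\ge1\}\le\psi(\mathbb E\|W\|^2),\qquad\psi(e)=\tfrac49e+3e^2.$$

*Proof:* The claim is trivial for constant $W$, so assume $n\ge1$ and all $u_i\ne0$. By Lemma 3.1, it suffices to treat finite mixtures of uniform laws on nested nondegenerate intervals. Indeed, we can apply the result to the approximating vectors divided by $t<1$, pass to the limit, and let $t\uparrow1$.

Fix the intervals, and let $F=\{\|W\|\ge1\}$. Maximize

$$\mathbb P(F)-\psi\big(\mathbb E\|W-z\|^2/(1-\|z\|)^2\big)$$

over all mixture weights and all $z$ with $\|z\|<1$. The total variance is bounded away from zero, so the objective tends uniformly to $-\infty$ as $\|z\|\to1$. The maximum is therefore attained. Suppose that it is positive; a contradiction proves the theorem by taking $z=0$.

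At the maximizer, let $\widehat W=(W-z)/(1-\|z\|)$, so that $F\subset\{\|\widehat W\|\ge1\}$. After centering and rescaling the $X_i$, write $\widehat W=\nu+\sum_iX_iu_i$ with $\|u_i\|=1$ and $\mathbb EX_i=0$. Put

$$\sigma_i^2=\mathbb EX_i^2,\quad\sigma^2=\sum_i\sigma_i^2,\quad m=\|\nu\|,\quad\nu_i=\nu^Tu_i,\quad e=m^2+\sigma^2.$$

Markov's inequality gives $\psi(e)<\mathbb P(F)\le e$, so $e<\frac5{27}$. We proceed in three steps.

1) *The mean is small.* If $m>0$, move $z$ by $t(1-\|z\|)\nu/m$ for small $t>0$. The argument of $\psi$ becomes at most $((m-t)^2+\sigma^2)/(1-t)^2$, whose derivative at $t=0$ is $2(e-m)$. Optimality forces $m\le e$.

2) *The supports are short.* Let $J_i$ be the largest interval of $X_i$ with positive weight. It is the support of $X_i$, so it contains $0$. Let $p_i$ and $e_i$ be the values of $\mathbb P(F)$ and $\mathbb E\|\widehat W\|^2$ when $X_i$ is replaced by a variable $T$ uniform on $J_i$. We may move the law of $X_i$ slightly toward or away from that of $T$. Hence optimality gives

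$$p_i-\mathbb P(F)=\psi'(e)(e_i-e).$$

Lemma 4.4, applied conditionally on $y=\widehat W-X_iu_i$, gives $p_i\le\frac49e_i+\frac59(e-\sigma_i^2)$. Combining these with $\mathbb P(F)>\psi(e)$ yields

$$3e^2+6e(e_i-e)<\tfrac59(e-\sigma_i^2).$$

Since $e<\frac5{27}$, it follows that $e_i-e<\frac5{54}-\frac12e-\frac12\sigma_i^2$. Therefore

$$\mathbb E(T+\nu_i)^2=e_i-e+\sigma_i^2+\nu_i^2\le\tfrac5{54}-\tfrac12e+\tfrac12\sigma_i^2+m^2.$$

A uniform variable on $[a,b]$ has second moment $\frac13(a^2+ab+b^2)\ge\frac14\max\{a^2,b^2\}$. Thus, for every $x\in J_i$,

$$(x+2\nu_i)^2\le\tfrac65(x+\nu_i)^2+6m^2\le\tfrac49-\tfrac{12}5e+\tfrac{12}5\sigma_i^2+\tfrac{54}5m^2.\tag{10}$$

3) *The squared norm is concentrated.* The summands in

$$\|\widehat W\|^2=m^2+\sum_i(X_i^2+2\nu_iX_i)+2\sum_{i<j}u_i^Tu_j\,X_iX_j$$

are uncorrelated. By (10), and then by $m\le e$,

$$\begin{aligned}\operatorname{Var}\|\widehat W\|^2&\le\sum_i\mathbb E[X_i^2(X_i+2\nu_i)^2]+2\sigma^4-3\sum_i\sigma_i^4\\&\le(e-m^2)\big(\tfrac49-\tfrac25e+\tfrac{44}5m^2\big)\\&\le e\big(\tfrac49-\tfrac25e+\tfrac{44}5e^2(1-e)\big).\end{aligned}$$

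The last expression equals $(1-e)^2\psi(e)-\frac{e^2}{45}(113-646e+531e^2)$, and the polynomial in parentheses is positive on $[0,\frac15]$. Chebyshev's inequality now gives $\mathbb P(F)\le\psi(e)$, a contradiction. ■

## V. CONIC REFORMULATION

We now compare $\pi$ with $\chi$, using two classical facts about moment problems.

*Lemma 5.1:* (Adapted from [20], [21]) Let $K$ be a Borel set and $\Sigma\succ0$.

1. $\chi(K)$ is the infimum of $\mathbb Eq(\xi)$ over polynomials $q$ of degree at most two with $q\ge0$ everywhere and $q\ge1$ outside $K$.
2. For each law in $\mathcal P$, some finitely supported law in $\mathcal P$ gives $K$ the same probability.

*Theorem 5.1:* For every dimension $k$ and every convex Borel set $K\subset\mathbb R^k$, with $\chi=\chi(K)$,

$$\tfrac49\chi-\tfrac{28}{27}\chi^2\le\pi(K)\le\tfrac49\chi+3\chi^2.$$

The upper bound does not require convexity.

*Proof:* A nonnegative quadratic $q(\xi)$ is the squared norm of an affine function of $\xi$. For a law in $\mathcal P^{\rm ind}$, Theorem 4.2 therefore gives $\mathbb P\{q(\xi)\ge1\}\le\psi(\mathbb Eq(\xi))$. The upper bound follows from Lemma 5.1.

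For the lower bound, take $\mu=0$. We may assume $\chi<\frac37$, since otherwise there is nothing to prove. Then $0\in K$, because a law in $\mathcal P$ can put almost all its mass at $0$.

Take a finitely supported law in $\mathcal P$ with masses $p_j$ at points $x_j\notin K$, where $e=\sum_jp_j$ is close to $\chi$. Let $w=\sum_jp_jx_j$ and $S=\sum_jp_jx_jx_j^T$. The remaining mass has mean $x_0=-w/(1-e)\in K$. By the Cauchy–Schwarz inequality,

$$ww^T\preceq eS,\qquad S+ww^T\preceq\Sigma.$$

Put $q_j=(1-e)p_j$, $\bar q=\sum_jq_j$, and $z=-(1-e)w/(1-\bar q)$. The point $z$ lies between $0$ and $x_0$, so $z\in K$.

Let the $\zeta_j$ be independent, each uniform on $[0,\frac32]$ with probability $\frac43q_j$ and zero otherwise. They are unimodal, with $\mathbb E\zeta_j=\mathbb E\zeta_j^2=q_j$. The vector $\xi=z+\sum_j\zeta_j(x_j-z)$ has mean zero, and its covariance is at most

$$\sum_jq_j(x_j-z)(x_j-z)^T=(1-e)S+(2-\bar q)zz^T\preceq(1-e)S+2ww^T\preceq\Sigma.$$

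We supply the missing covariance along its eigenvectors, using further independent symmetric unimodal sources. These can be chosen to all vanish with probability arbitrarily close to one.

If exactly one source $\zeta_j$ is nonzero and $\zeta_j\ge1$, then $\xi\notin K$ by convexity. Hence

$$\pi(K)\ge\tfrac49\bar q\,(1-\tfrac43\bar q)\ge\tfrac49e\,(1-\tfrac73e).$$

Letting $e\to\chi$ completes the proof. ■

Consequently, at any level $\epsilon$, the joint constraint $\pi(K(x))\le\epsilon$ is implied by the moment-only constraint

$$\chi(K(x))\le\epsilon',\qquad\epsilon'=\tfrac16\Big(\sqrt{\tfrac{16}{81}+12\epsilon}-\tfrac49\Big)=\tfrac94\epsilon+O(\epsilon^2).\tag{11}$$

The semidefinite methods of [5], [6] apply to (11) with only the level changed. For individual and two-sided constraints we obtain an exact statement.

*Theorem 5.2:* Let $K$ be a half-space or a slab. If $\chi(K)\le\frac18$, then $\pi(K)=\frac49\chi(K)$. For $0<\epsilon\le\frac1{18}$,

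$$\pi(K)\le\epsilon\iff\chi(K)\le\tfrac94\epsilon.$$

In particular, for such $\epsilon$, (1) holds with probability at least $1-\epsilon$ for every law in $\mathcal P^{\rm ind}$ if and only if

$$y_0(x)+y(x)^T\mu+\sqrt{\frac4{9\epsilon}-1}\;\|\Sigma^{1/2}y(x)\|\le0.\tag{12}$$

*Proof:* Let $Z$ be the standardized linear form that defines $K$. Any standardized scalar law for $Z$ extends to a law in $\mathcal P$ by adding independent Gaussian sources in the remaining directions. If the scalar law is unimodal, the extension is in $\mathcal P^{\rm ind}$.

Suppose that $\chi=\chi(K)\le\frac34$. After a change of sign, $K$ corresponds to an interval for $Z$ with endpoints $-l$ and $r$, where $0<r\le l\le\infty$. Put $l'=\min\{l,r+2/r\}$. The sharp Cantelli–Selberg bound [10, Theorem 2.2] is

$$\chi=\frac{4+(l'-r)^2}{(l'+r)^2}.$$

The variable $W=(2Z+l'-r)/(l'+r)$ satisfies $\mathbb EW^2=\chi$, and $|W|\ge1$ outside $K$. For $\chi\le\frac18$, Theorem 4.1 gives $\pi(K)\le\frac49\chi$.

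For the reverse inequality we use the extremal laws of [10]. The mean $\nu=\mathbb EW$ satisfies $0\le\nu\le\chi$, with $\nu=\chi$ if $l'<l$. Let $W$ be uniform on $[0,\frac32]$ with probability $\frac23(\chi+\nu)$, uniform on $[-\frac32,0]$ with probability $\frac23(\chi-\nu)$, and zero otherwise. This law is unimodal, has the required moments, and leaves $K$ with probability $\frac49\chi$. Hence $\pi(K)\ge\frac49\chi$ whenever $\chi\le\frac34$.

If $\chi(K)>\frac34$, enlarge $K$ continuously until $\chi=\frac34$, which shows that $\pi(K)\ge\frac13>\epsilon$. The equivalence follows. Cantelli's formula $\chi=1/(1+r^2)$ for half-spaces gives (12). ■

For slabs, the constraint $\chi(K(x))\le\frac94\epsilon$ has the second-order cone representation of [22].

## VI. CASE STUDY

The following examples are analytical.

### A. Safety Margins

The table gives the margin that an individual constraint needs, in standard deviations, and the level at which a moment-only joint constraint may be run. No entry depends on the number of wind farms.

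| $\epsilon$ | Margin, moments only | Margin in (12) | Joint level $\epsilon'$ in (11) |
|---|---|---|---|
| 5% | 4.36 | 2.81 | 7.47% |
| 1% | 9.95 | 6.59 | 1.98% |
| 0.1% | 31.61 | 21.06 | 0.221% |

### B. The Role of Independence

Let $Z=t$ with probability $1/(1+t^2)$, and $Z=-1/t$ otherwise. Let $N_1,\dots,N_k$ be standard normal variables, independent of each other and of $Z$, with average $\bar N$. Set

$$\xi_i=Z/\sqrt k+N_i-\bar N.$$

Then $\xi$ has mean zero and identity covariance, and $k^{-1/2}\sum_i\xi_i=Z$ attains Cantelli's bound.

Each $\xi_i$ is a mixture of two normal laws with common variance $s^2=1-1/k$, whose means differ by $d=(t+1/t)/\sqrt k$. The second derivative of its log-density is at most $-1/s^2+d^2/(4s^4)$. Hence $\xi_i$ is log-concave, and so unimodal, whenever $(t+1/t)^2\le4(k-1)$.

With $k=4$ and $t=3$, four uncorrelated unimodal errors exceed the 5% margin of (12) with probability 10%. Marginal unimodality alone therefore justifies neither (12) nor the choice $\alpha=1$.

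### C. The Second-Order Term

Let $\zeta_1,\zeta_2$ be independent, each uniform on $[0,\frac32]$ with probability $\eta\in(0,1)$ and zero otherwise. The sum $\zeta_1+\zeta_2$ has an atom at $0$ and an increasing density on $(0,\frac32)$. It is thus not unimodal, yet Theorem 4.1 applies to it when $\eta$ is small.

Now let $W=\zeta_1u_1+\zeta_2u_2$, where $u_1,u_2\in\mathbb R^2$ are unit vectors at an angle of $120^\circ$. Conditionally on which sources are nonzero, $\mathbb P\{\|W\|\ge1\}=\frac49\mathbb E\|W\|^2$ unless both are.

If both are nonzero, $W$ is uniform on a parallelogram of area $9\sqrt3/8$. This parallelogram meets the unit disc in a sector of area $\pi/3$, and the conditional second moment is $\frac{15}{16}$. Since $e=\mathbb E\|W\|^2\le\frac32\eta$,

$$\mathbb P\{\|W\|\ge1\}-\tfrac49e=\Big(\frac7{12}-\frac{8\pi}{27\sqrt3}\Big)\eta^2>\frac{e^2}{50}.$$

So the conclusion of Theorem 4.1 fails in the plane for arbitrarily small $e$, and the order of the correction in Theorem 4.2 is optimal.

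## VII. CONCLUSIONS AND FUTURE WORK

For linear mixtures of independent unimodal sources, the worst-case probability of leaving a convex set is $4/9$ of the Chebyshev bound, up to a second-order term that is uniform in the dimension. For individual and two-sided constraints at levels up to $1/18$, the factor is exact, and the constraint is no harder to solve than the moment-only one.

We have not obtained the full range of the scalar inequality. For one unimodal variable it holds up to $\mathbb EW^2=\frac38$ and no further [10], whereas Theorem 4.1 requires $\mathbb EW^2\le\frac18$. We conjecture that $\frac38$ is also correct for sums, which would extend (12) to $\epsilon\le\frac16$. The best second-order coefficient in Theorem 4.2 lies between $\frac1{50}$ and $3$ and is unknown. Exact worst cases for a known mixing matrix, for known modes, and for CVaR are not treated here.
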